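# Effort Maximization in Asymmetric Lottery Contests: A Short Proof by Monopoly Pricing

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short, self-contained proof of the theorem of Franke, Kanzow, Leininger and Väth on effort-maximizing weights in a lottery contest with $n\ge 2$ players, complete information and heterogeneous linear costs. In equilibrium, each player buys winning probability along a linear demand curve, at a price inversely proportional to her weight. Up to a constant, total effort is then a sum of truncated parabolas, one for each player, and one explicit weight vector maximizes all of them at once. This observation proves that an optimal contest exists, describes all optimal weights, and shows that at least three players are active if $n\ge 3$. The optimization step uses no compactness argument, no first-order conditions and no comparison of sets of active players.

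JEL Classification: C72, D72

Keywords: Lottery contest, optimal bias, total effort, price discrimination

## 1 Introduction

The organizer of a contest can often decide how much each participant's effort counts. In the lottery model of Tullock [14], this means attaching a weight to each player. Which weights elicit the largest total effort? Dasgupta and Nti [3] studied optimal contest rules for identical players, and Nti [11] for two heterogeneous ones. With more heterogeneous players, the weights also decide who takes part. Total effort is then a nonsmooth function on an open set of weights, and even the existence of a maximizer needs proof.

Franke, Kanzow, Leininger and Väth [5] solved this problem for linear costs. They obtain a maximizer by extending the objective continuously to a closed simplex. They then solve the stationarity equations for each possible set of active players and compare these sets. They also show that an optimal contest has at least three active players whenever three are available. The optimal set, conjectured in [5], is given in closed form in the journal version [6].

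The simplest earlier treatment we know is that of Fu and Wu [7], who let the designer choose winning probabilities instead of weights. Their method covers far more general contests. In the present model it has three steps:

1. Express player $\nu$'s effort through her winning probability $p_\nu$ and unit cost $\beta_\nu$ as $p_\nu(1-p_\nu)/\beta_\nu$.
2. Solve the resulting quadratic program over the simplex, including the determination of its support.
3. Construct weights that implement the solution.

Our proof leaves no constrained program to solve. We write down one weight vector and compare it with every other, player by player, using only that a concave parabola peaks midway between its zeros. The midpoints are the reciprocals of the optimal weights, so nothing has to be translated back. One formula covers active and inactive players, and the players need not be ordered. The equality case of the comparison gives all maximizers. The results themselves are known from [5, 6]; our contribution is the proof.

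The ingredients have a history. The equilibrium is described by the share functions of Cornes and Hartley [2]. Weights in proportional allocation are treated as differentiated prices by Ma et al. [9] and Yang, Ma and Lui [15]. Nguyen and Vojnović [10] compare a related weighted mechanism with price discrimination, and the analogy between optimal design and monopoly pricing is familiar from Bulow and Roberts [1]. The midpoint rule is the textbook monopoly price for linear demand. Subtracting a multiple of a constraint to separate a problem is the Lagrangian sufficiency argument, see Everett [4]. Our constant $\lambda$ is also the multiplier of the program in step 2, so the two proofs are closely related. None of these works is needed to follow the argument.

Section 2 derives the equilibrium, and Section 3 proves the main theorem. Section 4 recovers the formulas of [5] and justifies the algorithm given there. For completeness, the appendix proves the continuous extension theorem of [5], although the main proof no longer needs it.

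Notation: We write $t_+:=\max\{t,0\}$, $N:=\{1,\dots,n\}$, and $\beta(K):=\sum_{\mu\in K}\beta_\mu$ for $K\subseteq N$. Sums without a stated range run over $N$.

## 2 The Contest Game and Its Equilibrium

Fix $n\ge2$ and unit costs $\beta_1,\dots,\beta_n>0$. Given weights $\alpha\in(0,\infty)^n$, the players simultaneously choose efforts $x^\nu\ge0$. Player $\nu$ receives

$$
\theta_\nu(x):=\frac{\alpha_\nu x^\nu}{\sum_\mu\alpha_\mu x^\mu}-\beta_\nu x^\nu\quad\text{if }x\neq0,\qquad \theta_\nu(0):=0 .
$$

Unequal valuations of the prize are covered by dividing each payoff by the player's valuation. As in [5], equilibrium means Nash equilibrium in pure strategies, and a player is *active* if her effort is positive.

Define the *demand* of player $\nu$ at the price $t\ge0$ by

$$
D_\nu(t):=(1-\beta_\nu t)_+ .
$$

The function $S\mapsto\sum_\nu D_\nu(S/\alpha_\nu)$ is continuous, equals $n$ at $S=0$, and decreases strictly until it reaches zero. Hence there is exactly one $S=S(\alpha)>0$ such that the *prices* $\pi_\nu:=S/\alpha_\nu$ satisfy

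$$
\sum_\nu D_\nu(\pi_\nu)=1. \tag{1}
$$

The following description of the equilibrium is standard, see [2, 12, 13].

**Theorem 2.1** *For each $\alpha\in(0,\infty)^n$ the game has exactly one equilibrium. In it, player $\nu$ wins with probability $D_\nu(\pi_\nu)$ and exerts the effort*

$$
x^\nu(\alpha)=\pi_\nu D_\nu(\pi_\nu). \tag{2}
$$

**Proof.** An equilibrium has at least two active players: at $x=0$ a small positive effort is profitable, and a sole active player gains by halving her effort.

Let $x$ be any profile with at least two active players. Put $s:=\sum_\mu\alpha_\mu x^\mu$ and $p_\nu:=\alpha_\nu x^\nu/s$. The payoff $\theta_\nu$ is concave in player $\nu$'s own effort, with derivative $\alpha_\nu(1-p_\nu)/s-\beta_\nu$ at $x^\nu$. So $x^\nu$ is a best reply if and only if $p_\nu\ge1-\beta_\nu s/\alpha_\nu$, with equality when $p_\nu>0$. This is equivalent to

$$
p_\nu=D_\nu(s/\alpha_\nu).
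$$

If this holds for all $\nu$, summation gives $s=S$, and (2) follows. Conversely, by (1) the profile (2) has $s=S$ and $p_\nu=D_\nu(\pi_\nu)$. These numbers are less than $1$ and sum to $1$, so at least two players are active, and the profile is an equilibrium. □

**Remark 2.2** Multiplying $\alpha$ by a positive constant does not change the prices. If positive numbers $\pi_\nu$ satisfy (1), then the weights $1/\pi_\nu$ have $S=1$, so their prices are these same numbers.

## 3 Effort Maximization: Existence and Characterization

The designer's problem is

$$
\max\ f(\alpha):=\sum_\nu x^\nu(\alpha)\quad\text{s.t.}\quad\alpha\in(0,\infty)^n .
$$

By the monotonicity argument used for (1), there is exactly one $\lambda\ge0$ with

$$
\sum_\nu D_\nu(\lambda)=2. \tag{3}
$$

Put

$$
K^*:=\{\nu\in N\mid \lambda<1/\beta_\nu\},\qquad
\pi^*_\nu:=\frac12\Big(\lambda+\frac1{\beta_\nu}\Big),\qquad
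\alpha^*_\nu:=\frac1{\pi^*_\nu}=\frac{2\beta_\nu}{1+\lambda\beta_\nu}.
$$

**Theorem 3.1** *Let $n\ge2$ and $\beta\in(0,\infty)^n$. Then:*

*(a) The vector $\alpha^*$ is a global maximizer of $f$ on $(0,\infty)^n$.*

*(b) The global maximizers are exactly the positive multiples of the vectors $\alpha$ with*

$$
\alpha_\nu=\alpha^*_\nu\quad(\nu\in K^*),\qquad 0<\alpha_\nu\le\beta_\nu\quad(\nu\notin K^*). \tag{4}
$$

*(c) At every global maximizer the set of active players is $K^*$. If $n\ge3$, then $|K^*|\ge3$.*

**Proof.** Let $\alpha$ be any weight vector and $\pi$ its price vector. By (1) and (2),

$$
f(\alpha)=\lambda+\sum_\nu(\pi_\nu-\lambda)D_\nu(\pi_\nu). \tag{5}
$$

The function $t\mapsto(t-\lambda)D_\nu(t)$ is a concave parabola with zeros $\lambda$ and $1/\beta_\nu$ for $t\le1/\beta_\nu$, and it vanishes for $t\ge1/\beta_\nu$. If $\nu\in K^*$, its only maximizer is the midpoint $\pi^*_\nu$ of the zeros. If $\nu\notin K^*$, it is negative for $t<1/\beta_\nu$, so its maximizers are the points $t\ge1/\beta_\nu$, and $\pi^*_\nu$ is one of them.

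(a) We have $D_\nu(\pi^*_\nu)=\frac12D_\nu(\lambda)$ for every $\nu$. By (3), $\pi^*$ therefore satisfies (1), so it is the price vector of $\alpha^*$ by Remark 2.2. Thus $\alpha^*$ maximizes every summand in (5), and hence $f$.

(b) It follows that $\alpha$ is optimal if and only if it also maximizes every summand, that is,

$$
\pi_\nu=\pi^*_\nu\quad(\nu\in K^*),\qquad \pi_\nu\ge1/\beta_\nu\quad(\nu\notin K^*). \tag{6}
$$

Every vector satisfying (6) has the same demands as $\pi^*$, and so satisfies (1). By Remark 2.2, the optimal weights are exactly the positive multiples of the reciprocals of such vectors. This is (4).

(c) Under (6), the demand $D_\nu(\pi_\nu)=\frac12D_\nu(\lambda)$ is positive exactly for $\nu\in K^*$. If $n\ge3$, then $\lambda>0$. Each term in (3) is then less than $1$, so at least three terms are positive. □

The number $2$ in (3) has a simple meaning. The designer sells one unit of probability in $n$ separate markets, at the shadow cost $\lambda$. A monopolist facing linear demand sells half of what would be demanded at cost. Demand at cost must therefore be two units.

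The existence statement [5, Corollary 3.5] also requires that the inactive players be strictly inactive, in the following sense. From now on, $k:=|K^*|$; by Theorem 2.1, $k\ge2$.

**Corollary 3.2** *There is a global maximizer $\alpha\in(0,\infty)^n$ with*

$$
(k-1)\frac{\beta_\nu}{\alpha_\nu}>\sum_{\mu\in K^*}\frac{\beta_\mu}{\alpha_\mu}\qquad\text{for all }\nu\notin K^*. \tag{7}
$$

**Proof.** For a vector satisfying (4), equation (1) reads $\sum_{\mu\in K^*}\beta_\mu/\alpha_\mu=k-1$. So (7) holds if we choose $\alpha_\nu<\beta_\nu$ for all $\nu\notin K^*$. □

In [5], existence is derived from a result on the boundary behaviour of $f$, stated there as Theorem 3.4. The following version is proved in the appendix and is not used elsewhere in this paper.

**Theorem 3.3** *The function $f$ extends continuously to $[0,\infty)^n\setminus\{0\}$. On the simplex $\{\alpha\ge0\mid\sum_\nu\alpha_\nu=1\}$ the extension has the maximum value $f(\alpha^*)>0$, and it vanishes at the vertices.*

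## 4 Effort Maximization: Explicit Formulas

It remains to express the solution through the costs alone. The next result contains [5, Theorem 4.3 (a)–(c)].

**Theorem 4.1** *The following statements hold:*

*(a) We have $\lambda=(k-2)/\beta(K^*)$, and hence $K^*=\{\nu\in N\mid(k-2)\beta_\nu<\beta(K^*)\}$.*

*(b) If $\beta_1\le\dots\le\beta_n$, then $K^*=\{\nu\in N\mid(\nu-2)\beta_\nu<\beta_1+\dots+\beta_\nu\}$.*

*(c) Let $\alpha$ be a global maximizer, scaled so that the numbers $\gamma_\nu:=\beta_\nu/\alpha_\nu$ sum to $1$ over $K^*$. For $\nu\in K^*$,*

$$
\gamma_\nu=\frac1{2(k-1)}\Big[1+(k-2)\frac{\beta_\nu}{\beta(K^*)}\Big],\qquad
x^\nu(\alpha)=\frac{1-\lambda^2\beta_\nu^2}{4\beta_\nu}.
$$

*For $\nu\notin K^*$ we have $\gamma_\nu\ge1/(k-1)$, with strict inequality if (7) holds.*

**Proof.** (a) Equation (3) reads $k-\lambda\beta(K^*)=2$.

(b) By monotonicity, $\lambda<1/\beta_\nu$ if and only if $\sum_\mu D_\mu(1/\beta_\nu)<2$. This sum equals $\nu-(\beta_1+\dots+\beta_\nu)/\beta_\nu$.

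(c) In the scaling (4), the quotients $\beta_\nu/\alpha_\nu$ equal $(1+\lambda\beta_\nu)/2$ on $K^*$, where they sum to $k-1$. Elsewhere they are at least $1$. Dividing by $k-1$ gives the claims on $\gamma$. The efforts are $\pi^*_\nu D_\nu(\pi^*_\nu)$ by (2). □

Call a set $K\subseteq N$ *admissible* if $|K|\ge2$ and $(|K|-2)\beta_\nu<\beta(K)$ for all $\nu\in K$. Algorithm 4.5 of [5] maximizes

$$
h(K):=\frac14\Big[\sum_{\nu\in K}\frac1{\beta_\nu}-\frac{(|K|-2)^2}{\beta(K)}\Big]
$$

over all admissible sets. The next result shows that this algorithm is correct. It also gives the optimal value [5, Theorem 4.3 (d)] and the statement of [5, Conjecture 4.11].

**Theorem 4.2** *The set $K^*$ is the unique maximizer of $h$ among the admissible sets, and $h(K^*)=f(\alpha^*)$.*

**Proof.** Let $K$ be admissible and put $\lambda_K:=(|K|-2)/\beta(K)$. Define $\pi_\nu:=\frac12(\lambda_K+1/\beta_\nu)$ for $\nu\in K$ and $\pi_\nu:=1/\beta_\nu$ otherwise. The demands are $\frac12(1-\lambda_K\beta_\nu)>0$ on $K$ and zero elsewhere, and they sum to $1$. So the weights $1/\pi_\nu$ induce the active set $K$ and the total effort

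$$
\sum_{\nu\in K}\frac{1-\lambda_K^2\beta_\nu^2}{4\beta_\nu}=h(K).
$$

By Theorem 3.1, $h(K)\le f(\alpha^*)$, and equality forces $K=K^*$. By Theorem 4.1 (a), $K^*$ is admissible and $\lambda_{K^*}=\lambda$. Its prices therefore satisfy (6), and equality holds. □

**Example 4.3** Let $\beta=(1,2,\dots,7)$. Theorem 4.1 gives $K^*=\{1,2,3,4\}$ and $\lambda=1/5$. The active players receive the weights $(5/3,\,20/7,\,15/4,\,40/9)$, and each other player may receive any weight in $(0,\beta_\nu]$. The maximal total effort is $101/240\approx0.4208$. After multiplying the weights by $3$, this agrees with the third row of [5, Table 1]. ◇

## 5 Final Remarks

In a lottery contest with linear costs, the optimal weights are the reciprocals of monopoly prices for $n$ linear demand curves with a common shadow cost. Identity (5) holds whichever players are active, so changes in participation need no separate treatment. Its equality case also shows that the relative weights of the active players are unique, a question raised at the end of [5].

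The midpoint rule depends on the linearity of the demands $D_\nu$. For nonlinear contest technologies or other objectives we refer to the general method of Fu and Wu [7], and for head starts also to Franke, Leininger and Wasser [8].

## A Proof of Theorem 3.3

Put $v_\nu:=\alpha_\nu/\beta_\nu$. A sum of positive parts is the largest sum over a subset, so (1) reads

$$
\max_{K\subseteq N}\Big(|K|-S\sum_{\nu\in K}\frac1{v_\nu}\Big)=1 .
$$

Since $S>0$, a maximizing set has at least two elements. Hence

$$
S(\alpha)=\max_{|K|\ge2}\ \frac{|K|-1}{\sum_{\nu\in K}1/v_\nu}.
$$

The quotient belonging to $K$ is at most $(n-1)\min_{\nu\in K}v_\nu$. It therefore extends continuously to $[0,\infty)^n$, with the value $0$ where this minimum vanishes. So $S$ extends continuously too, and the extension is positive exactly where at least two weights are positive.

On $(0,\infty)^n$, Theorem 2.1 gives the winning probabilities and total effort as

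$$
p_\nu=1-\frac{S}{\max\{S,v_\nu\}},\qquad f=\sum_\nu\frac{p_\nu(1-p_\nu)}{\beta_\nu}.
$$

Let $\alpha\in(0,\infty)^n$ tend to a point $\bar\alpha\in[0,\infty)^n\setminus\{0\}$. If $\bar\alpha$ has at least two positive coordinates, then $S$ has a positive limit, so every $p_\nu$ has a limit, and so does $f$. If $\bar\alpha_j$ is the only positive coordinate, then $S\to0$ and $p_j\to1$. The other probabilities then tend to $0$, and $f\to0$.

Thus $f$ has a limit at every point of $[0,\infty)^n\setminus\{0\}$, and these limits define a continuous extension that vanishes at the vertices of the simplex. By Theorem 3.1 (a), the extension is bounded above by $f(\alpha^*)>0$, and it takes this value at $\alpha^*/\sum_\nu\alpha^*_\nu$. □
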